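# Limits of actively learning to infer social ties in attractive factor graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how well an efficient algorithm can choose relationships to query in a partially labeled pairwise factor graph, when the goal is the expected number of prediction errors removed. We consider known, attractive models with two relationship types, $N$ unlabeled relationships, fixed maximum degree $\Delta\ge3$ and couplings at most a fixed $\beta$. Queried relationships count as correctly predicted. Querying the most uncertain relationships is within a factor $O(1)$, $O(\sqrt N)$ or $O(N)$ of optimal, according as $(\Delta-1)\tanh\beta$ is less than, equal to or greater than 1. Our main result is that neither of the last two exponents can be improved. Unless Clique has a randomized fixed-parameter algorithm, no polynomial-time strategy achieves ratio $N^{1/2-\varepsilon}$ at the threshold, or $N^{1-\varepsilon}$ anywhere above it. This holds even for randomized, adaptive strategies.

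**Keywords** Social ties · Active learning · Factor graph model · Value of information · Hardness of approximation · Ising model

## 1 Introduction

Few relationships in an online social network carry a label such as "friend" or "advisor", and users will answer only a few questions about them. Zhuang et al. (2012) model the unknown labels by a Partially-Labeled Pairwise Factor Graph Model (PLP-FGM) and pose the problem of *active relationship mining*: choose $b$ relationships whose labels will improve the predictions most. They compare the Maximum Uncertainty (MU) baseline with two strategies that use the network, Influence-Maximization Selection (IMS) and Belief-Maximization Selection (BMS). The latter two often do better in their experiments.

Their approximation ratio of $1-1/e$ concerns a surrogate objective, a sum of beliefs under feedback of one type. It leaves open what can be guaranteed for the improvement in accuracy itself. Choosing observations is intractable in general graphical models (Krause and Guestrin 2009). The analysis of BMS, however, is aimed at *attractive* models, in which correlated relationships prefer the same type. Several neighboring objectives are submodular in such models (Ma et al. 2013; Bresler et al. 2019), so one might hope for a constant factor.

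**Motivating example** Suppose that the ties in a large community tend to share one type, and that the current evidence favors "colleague". No single answer changes many predictions. A batch of $b$ answers may change nearly all of them, but only if every answer is "friend" and no two answers are redundant. Finding such a batch resembles finding an independent set. The difficulty in making this a proof is that the learner may also query the community directly.

**Results** Consider known attractive binary models with $N$ unlabeled relationships, fixed degree bound $\Delta\ge3$ and fixed coupling bound $\beta$. We determine the best polynomial-time approximation exponent for the expected improvement in accuracy. The lower bounds assume that Clique has no randomized fixed-parameter algorithm.

| Regime | Ratio achieved by MU | Ratio that no efficient strategy achieves |
|---|---|---|
| $(\Delta-1)\tanh\beta<1$ | $O(1)$ | |
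| $(\Delta-1)\tanh\beta=1$ | $O(\sqrt N)$ | $N^{1/2-\varepsilon}$ |
| $(\Delta-1)\tanh\beta>1$ | $O(N)$ | $N^{1-\varepsilon}$ |

The upper bounds are short consequences of known influence estimates. The two lower bounds are our contribution. They apply to IMS, to BMS and to every other polynomial-time strategy, so network information cannot improve on the worst-case exponent of MU.

**Organization** Section 2 states the problem and the theorems. Section 3 analyzes the baseline. Section 4 builds the part of the hard instance that encodes a graph, and Section 5 proves the lower bounds. Section 6 reviews related work, and Section 7 lists what remains open.

## 2 Overview

### 2.1 Problem formulation

With two relationship types, a PLP-FGM conditioned on its labeled relationships has the form

$$p(y)\propto\exp\Big\{\sum_{uv\in E}J_{uv}y_uy_v+\sum_{v\in V}h_vy_v\Big\},\qquad y\in\{\pm1\}^V. \tag{1}$$

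Here $V$ is the set of $N$ unlabeled relationship nodes. The *couplings* $J_{uv}$ come from correlation and constraint factors. The *fields* $h_v$ absorb attributes and labeled neighbors.

**Definition 1 (Attractive model)** The class $\mathcal M(\Delta,\beta)$ consists of the models (1) with maximum degree at most $\Delta$, couplings in $[0,\beta]$ and arbitrary fields. A model is given by the rational numbers $\tanh J_{uv}$ and $\tanh h_v$.

After receiving the answers, we predict each label by its larger posterior marginal. In particular, queried nodes are predicted correctly. The expected number of errors removed by querying $A$ is

$$Q(A)=\frac12\sum_v\Big(\mathbb E\big|\mathbb E[y_v\mid y_A]\big|-|\mathbb Ey_v|\Big)=\sum_v\Big(\mathbb E\big(\mathbb E[y_v\mid y_A]\big)_+-(\mathbb Ey_v)_+\Big). \tag{2}$$

A *strategy* $\pi$ may choose each query using random bits and earlier answers. Its quality $Q(\pi)$ is given by (2), with $A$ the random set that it queries. Only the choice of queries counts toward its running time.

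**Problem 1 (Active relationship mining)** Given a model in $\mathcal M(\Delta,\beta)$ and a budget $b$, maximize $Q$ using at most $b$ queries.

Throughout, $d=\Delta-1$ and $\theta=\tanh\beta$. Implicit constants depend only on $\Delta$, $\beta$ and $\varepsilon$, and $x=x'\pm z$ means $|x-x'|\le z$. Put

$$m_v(A)=\mathbb E[y_v\mid y_A=+],\qquad \Gamma(A)=\sum_v m_v(A)_+ .$$

By the FKG inequality, posterior means are nondecreasing in the answers. Thus (2) gives

$$Q(A)\ge p(y_A=+)\,\Gamma(A)-\Gamma(\emptyset),\qquad Q(\pi)\le\mathbb E\,\Gamma(A). \tag{3}$$

### 2.2 Our approach

**Theorem 1** *Fix $\Delta\ge3$ and $\beta>0$. In a model from $\mathcal M(\Delta,\beta)$, let $A$ consist of the $b$ nodes of largest entropy (MU), or of the $b$ nodes of smallest $|h_v|$. Every strategy $\pi$ with budget $b$ satisfies $Q(\pi)\le 2e^{4\beta\Delta}\chi\,Q(A)$, where*

$$\chi=\frac{1+\theta}{1-d\theta}\ \text{ if } d\theta<1,\qquad \chi=17\sqrt N\ \text{ if } d\theta=1,\qquad \chi=N\ \text{ if } d\theta>1 .$$

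The second rule needs no inference, so these ratios are attained in polynomial time.

**Theorem 2** *Fix $\Delta\ge3$, $\varepsilon>0$ and $\beta$ with $d\theta\ge1$. Let $\omega=1/2$ if $d\theta=1$, and $\omega=1$ otherwise. Suppose that a strategy runs in time $g(b)$ times a polynomial in the input size, for some function $g$, and guarantees*

$$Q(\pi)\ge N^{-(\omega-\varepsilon)}\max_{|A|\le b}Q(A)$$

*on $\mathcal M(\Delta,\beta)$. Then $b$-Clique on $n$-node graphs has a randomized algorithm with running time $g'(b)\,n^{O(1)}$, for some function $g'$.*

Clique is W[1]-complete (Downey and Fellows 1995), so the conclusion contradicts the randomized form of $\mathrm{FPT}\ne\mathrm{W}[1]$.

The hard instance has two parts. A small *selector* contains one candidate for each node of a graph $H$. A positive answer at a candidate is surprising, and it carries almost the largest evidence that the degree bound permits. Candidates adjacent in $H$ are slightly redundant. A large *amplifier* changes many predictions exactly when the total evidence is positive. We show that any query other than a candidate carries less evidence, by a fixed margin.

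## 3 Baseline method

Define the influence $\Psi(u,v)=\frac12(\mathbb E[y_v\mid y_u=+]-\mathbb E[y_v\mid y_u=-])$. Let $W(u,v)$ be the sum of $\prod_e\tanh J_e$ over all self-avoiding paths from $u$ to $v$, with $W(u,u)=1$.

Put $f_J(x)=\operatorname{artanh}(\tanh J\tanh x)$ and $f=f_\beta$. The function $f$ is $\theta$-Lipschitz. Let $x_*$ be the largest solution of $x=df(x)$. It is positive exactly when $d\theta>1$.

The following bounds are standard (Weitz 2006; Chen et al. 2020).

**Lemma 1** *In any model from $\mathcal M(\Delta,\beta)$, with any set of labels fixed:*

*(a) $0\le\Psi(u,v)\le W(u,v)$.*

*(b) For every $\eta>0$ there is $R_1=R_1(\Delta,\beta,\eta)$ such that the log-odds of $y_u$, given all labels at distance more than $R_1$ from $u$, vary by at most $4\Delta x_*/d+\eta$ as those labels vary.*

*Proof* Fixed labels can be absorbed into the fields. Fixing $y_u$ adds the field $J_{uw}y_u$ at each neighbor $w$. Switch these fields from negative to positive, one at a time.

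(a) The switch at $w$ raises $p(y_w=+)$ by at most $\tanh J_{uw}$ and leaves the law given $y_w$ unchanged. By induction on the number of nodes, it raises $\mathbb Ey_v$ by between $0$ and $2\tanh(J_{uw})W_{G-u}(w,v)$, where $G-u$ is the graph with $u$ deleted. Now sum over $w$.

(b) The same switches express half the log-odds at $u$ as $h_u+\sum_wf_{J_{uw}}(z_w)$. Here $z_w$ is half the log-odds at $w$ in a model on $G-u$, where $w$ has degree at most $d$. Since $f_J'$ is even and decreasing in $|x|$, we have $|f_J(z)-f_J(z')|\le2f(|z-z'|/2)$. Recursively, if the varying fields are at distance at least $r$ from $w$, half the variation of $z_w$ is at most the $r$-th iterate of $x\mapsto df(x)$ started at $\infty$. These iterates tend to $x_*$. The bound at $u$ therefore tends to $4\Delta f(x_*)=4\Delta x_*/d$. □

*Proof of Theorem 1* Whatever labels are fixed, $\sum_v\Psi(u,v)\le\chi$. For $d\theta<1$ this follows from Lemma 1(a). For $d\theta=1$ it is Theorem 1.1 of Pei (2026), which holds for all fields and all fixed labels. For $d\theta>1$ it is trivial.

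Let $\hat u_v=1/(1+e^{2|h_v|})$, and let $U$ be the sum of the $b$ largest values of $\hat u_v$. Given any other labels, the probability of the less likely value of $y_v$ is within a factor $e^{2\beta\Delta}$ of $\hat u_v$.

Querying $u$ moves the posterior mean of $y_v$ by $\Psi(u,v)(y_u-\mathbb Ey_u)$, computed in the current posterior. Also $\mathbb E|y_u-\mathbb Ey_u|\le4e^{2\beta\Delta}\hat u_u$. By (2) and the triangle inequality, $Q(\pi)\le2\chi e^{2\beta\Delta}U$.

Every term of (2) is nonnegative. For the second rule, the queried nodes alone contribute at least $e^{-2\beta\Delta}U$. For MU they contribute at least as much. □

## 4 The selector model

From now on $d\theta\ge1$. We may assume that $\theta$ is rational, by lowering $\beta$ slightly when $d\theta>1$. Let $H$ be a regular graph on $n$ nodes, with $n$ large, and let $1\le b\le n$. A *solution* is an independent set of $H$ of size $b$.

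The selector has a set $P$ of *ports*, through which it will be attached to the amplifier. Let $Z_A(\tau)$ be its partition function restricted to $y_P=\tau$ and $y_A=+$. For a smooth function $g$, let $\langle g\rangle$ be the average of $g'$ over $[-x_*,x_*]$. When $x_*=0$ this means $g'(0)$. Define the *evidence* of $A$ by

$$\Phi(A)=\langle\log Z(A,\cdot)\rangle,\qquad Z(A,x)=\sum_\tau Z_A(\tau)\,e^{x\sum_{p\in P}\tau_p}.$$

**Lemma 2** *Fix a constant $0\le\rho_0<2\Delta/d$. In polynomial time one can construct a selector in $\mathcal M(\Delta,\beta)$ with $O(n^2)$ nodes and the following properties, for some $\gamma$ with $n^{-O(1)}\le\gamma\le1$.*

*(a) The number $t=O(n)$ of ports is even. Each port is either an isolated node or a zero-field leaf whose neighbor is not a port.*

*(b) There are $n$ candidates, identified with the nodes of $H$. They have a constant field, and every other node has $|h_v|\le\beta$.*

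*(c) For every set $A$ of at most $b$ candidates,*

$$\Phi(A)\ge\gamma\ \text{ if $A$ is a solution},\qquad \Phi(A)+\rho_0(b-|A|)\le-\gamma\ \text{ otherwise}. \tag{4}$$

*Proof* **Construction.** Each candidate is the root of a tree of constant depth $R$. The root has $\Delta$ children and every other internal node has $d$. One leaf is called the *stem*, and the other leaves are ports. Below the stem we hang a complete binary tree of depth $\lceil\log_2n\rceil$, whose leaves are called *contacts*. All these edges have coupling $\beta$. The root has field $h$ and the other nodes have field zero. Call the resulting tree a *module*.

Put $\lambda=\theta^{\lceil\log_2n\rceil}$, and define $a$ by $\tanh a=\lambda^2n^{-6}$. For each edge $uv$ of $H$, join unused contacts of the modules of $u$ and $v$ with coupling $a$. Finally, add $t'=O(n)$ isolated ports with a common field $h'\in[-\beta,\beta]$.

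**One module.** Apply the field $x$ to the ports of an isolated module. The root then has mean $\mu(x)=\tanh(h+z(x))$, where $z$ is odd, $z'>0$, and $z$ does not depend on $h$ or $n$. We claim that

$$\langle z\rangle\ge\Delta/d-\theta^R .$$

If $d\theta=1$, then $z'(0)=(\Delta d^{R-1}-1)\theta^R$, which equals the right side. If $d\theta>1$, the field $x_*$ on all nodes at depth $R$ would give $z=\Delta f(x_*)=\Delta x_*/d$. Removing it from the stem lowers this by at most $\theta^Rx_*$. This proves the claim.

Fixing the root to $+$ multiplies the partition function by $(1+\mu)/2$. The resulting evidence $\rho=\langle\log(1+\mu)\rangle$ is the average of $(1-\mu)z'$, which tends to $2\langle z\rangle$ as $h\to-\infty$. Choose the constants $R$ and $h$ so that $\rho>\rho_0$.

Let $\varphi(x)>0$ be the influence of the root on the stem. It does not depend on $h$, so it is even in $x$ by sign symmetry. Let $w_0(x)$ be the mean of a contact. Fixing the root to $+$ raises this mean by $w=\lambda\varphi\,(1-\mu)$. Since $\varphi$ is even and $\mu'>0$,

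$$\langle w^2\rangle=\lambda^2\varphi(x_*)^2\,\langle(1-\mu)^2\rangle=-c_0\lambda^2$$

for a constant $c_0>0$. Set $\gamma=c_0a\lambda^2/4$.

**Interaction between modules.** Let $Y$ be the sum of $y_iy_j$ over the contact edges. Condition on $y_A=+$. Adding the contact edges changes $\log Z(A,x)$ by

$$a\,\mathbb E_0Y+\int_0^a(a-a')\operatorname{Var}_{a'}(Y)\,da',$$

where the subscript is the contact coupling. The $x$-derivative of the variance is $\operatorname{Cov}\big((Y-\mathbb EY)^2,\sum_py_p\big)$, which is at most $2n^4t$ in absolute value. The integral therefore changes $\Phi(A)$ by at most $a^2n^4t=o(\gamma)$.

Let $e(A)$ be the number of edges of $H$ inside $A$. Regularity gives

$$\mathbb E_0Y=|E(H)|\,w_0^2+\deg(H)\,|A|\,w_0w+e(A)\,w^2 .$$

Consequently

$$\Phi(A)=\Phi_0+t'\langle\log\cosh(\cdot+h')\rangle+\rho'|A|-4\gamma\,e(A)\pm\gamma/2,$$

where $\Phi_0=O(n)$ and $\rho'=\rho+o(1)$ do not depend on $A$, $t'$ or $h'$.

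**Calibration.** As a function of $h'$, the quantity $\langle\log\cosh(\cdot+h')\rangle$ is odd, strictly increasing and 1-Lipschitz. We can therefore choose $t'=O(n)$, with $t$ even, and $h'\in[-\beta,\beta]$ so that

$$\Phi_0+t'\langle\log\cosh(\cdot+h')\rangle+\rho'b=2\gamma\pm\gamma/2 .$$

The coefficients are explicit functions of the algebraic number $\tanh x_*$, and $O(\log n)$ bits of precision suffice. Thus $h'$ can be found by bisection. We obtain

$$\Phi(A)=2\gamma-\rho'(b-|A|)-4\gamma\,e(A)\pm\gamma .$$

For large $n$ we have $\rho'-\rho_0\ge4\gamma$, and (4) follows. □

## 5 Theoretical analysis

Theorem 2 will follow from the next statement.

**Theorem 3** *Let $0<\varepsilon<1/4$. Given $H$ and $b$ as in Section 4, a randomized algorithm running in time $(2^bn)^{O(1)}$ constructs a model in $\mathcal M(\Delta,\beta)$ whose $N$ nodes include those of $H$. With probability at least $2/3$, every solution has $Q(A)\ge N^{\omega-\varepsilon}$, and every other set of at most $b$ nodes has $\Gamma(A)\le N^\varepsilon$.*

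The amplifier $B$ will be a zero-field model with $t$ ports of degree at most $d$. We identify these with the ports of the selector. The subscript $B$ refers to the amplifier alone.

In the combined model, every non-candidate is $+$ with probability at least $p_0=1/(1+e^{2\beta(\Delta+1)})$, given any other labels. A similar bound, with a constant $p_1>0$, holds for all nodes. Hence $p(y_A=+)\ge p_1^b$ whenever $|A|\le b$.

Both amplifiers have a size parameter $M=(2^bn)^{C}$, where $C$ is a sufficiently large integer constant. The quantities $n$, $t$, $1/\gamma$ and $p_1^{-b}$ are then smaller than any prescribed positive power of $M$.

### 5.1 At the threshold

Let $d\theta=1$, and use Lemma 2 with $\rho_0=(2-p_0)\Delta/d$. Set

$$\alpha=\frac\varepsilon2,\qquad \delta=\frac1{\lceil M^{1/2-\alpha}\rceil},\qquad \vartheta=\frac{1-\delta}{d},\qquad \kappa=\frac1{\delta M},\qquad \eta=M^{-\alpha}.$$

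Take a uniformly random $\Delta$-regular graph $G_0$ on $M$ nodes, and give every edge the coupling $\operatorname{artanh}\vartheta$. Delete $t/2$ independently chosen uniform edges to obtain $B$. Their endpoints are the ports. They are distinct with probability $1-o(1)$.

With probability $1-o(1)$, the graph $G_0$ has the following two properties for some $T=\Theta(\log M)$.

**Mixing.** For every directed edge, every node $v$ and every $j\ge T$, the fraction of the $d^j$ non-backtracking continuations of length $j$ that end at $v$ is $(1\pm1/M)/M$.

Indeed, all nontrivial adjacency eigenvalues $\lambda_i$ satisfy $|\lambda_i|\le2\sqrt d+o(1)$ (Friedman 2008). The non-backtracking matrix is then unitarily similar to a block-diagonal matrix (Lubetzky and Peres 2016, Proposition 3.1). Its blocks are one entry $d$, entries $\pm1$, and bounded triangular $2\times2$ blocks whose diagonal entries solve $z^2-\lambda_iz+d=0$. These roots have modulus at most $\sqrt d+o(1)$, so the walk converges exponentially fast.

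**Few cycles.** Let $r(w)$ be the sum of $\vartheta^{\text{length}}$ over all cycles through $w$. Then $\sum_wr(w)\le T/\delta$.

Indeed, the expected number of $\ell$-cycles in the configuration model is

$$\frac{d^\ell}{2\ell}\prod_{i=0}^{\ell-1}\frac{\Delta(M-i)}{\Delta M-2i-1}\le\frac{d^\ell}{\ell}.$$

Conditioning on simplicity costs a constant factor. Thus $\mathbb E\sum_wr(w)=O(1/\delta)$, and Markov's inequality applies.

We first show that each port has nearly the same correlation with almost every node.

**Lemma 3** *With probability $1-o(1)$, the sum of $W_B(p,p')$ over ordered pairs of distinct ports is at most $\eta$. Moreover, for every port $p$ and node $v\in B$, both $W_B(p,v)$ and $\mathbb E_B[y_py_v]$ equal $(1\pm O(\eta))\kappa\pm e(p,v)$, where $e(p,v)\ge0$ and $\sum_ve(p,v)\le4T$.*

*Proof* Let $K(u,v)$ be the sum of $\vartheta^{\text{length}}$ over non-backtracking walks from $u$ to $v$ in $G_0$, including the walk of length zero. Let $K_0$ be the contribution of lengths at most $T$. The matrix $K$ is symmetric, and counting walks and using mixing give

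$$\sum_vK(u,v)\le2/\delta,\qquad \sum_vK_0(u,v)\le2T,\qquad K(u,v)\le2\kappa+K_0(u,v).$$

Let $K^\circ(p,v)$ count only the walks that do not begin with the deleted edge at $p$. Altogether there are $d^\ell$ such walks of length $\ell$. By mixing and $\delta T\le\eta$,

$$(1-O(\eta))\kappa\le K^\circ(p,v)\le\kappa+K_0(p,v). \tag{5}$$

Define $F_p(w)=3K(p,w)r(w)+\mathbf 1\{w\in P\setminus\{p\}\}\,W_B(p,w)$. We claim that

$$K^\circ(p,v)-\sum_wF_p(w)K(w,v)\le\mathbb E_B[y_py_v]\le W_B(p,v)\le K^\circ(p,v). \tag{6}$$

The last inequality is clear, and the middle one is Lemma 1(a) in zero field.

For the first, consider a walk counted by $K^\circ$ but not by $W_B$. If it is not self-avoiding, it contains a cycle as a consecutive segment. Such walks have total weight at most $\sum_wK(p,w)\,2r(w)\,K(w,v)$. Otherwise it reaches another port along a path in $B$ and then uses a deleted edge. Such walks have total weight at most $\sum_{p'\ne p}W_B(p,p')K(p',v)$.

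It remains to compare $W_B$ with the correlation, for $v\ne p$. Give an edge set of $B$ the weight $\vartheta^{\text{size}}$. By the high-temperature expansion, $\mathbb E_B[y_py_v]$ is the total weight of the edge sets whose odd-degree nodes are $p$ and $v$, divided by the total weight of the even edge sets. In the numerator, keep only the node-disjoint unions of a path from $p$ to $v$ and an even edge set.

A random even edge set, drawn according to weight, contains a given cycle with probability at most $\vartheta^{\text{length}}$, because removing the cycle is an injection into the even edge sets. It therefore touches $w$ with probability at most $r(w)$. A union bound along each path gives

$$\mathbb E_B[y_py_v]\ge W_B(p,v)-\sum_wK(p,w)r(w)K(w,v).$$

This proves (6).

Now average over the deleted edges. Each port is a uniform node, so $\mathbb E\sum_wK(p,w)r(w)\le2T/(\delta^2M)$. If $p,p'$ come from different edges, then $W_B(p,p')\le K(p,p')$, which has mean at most $2\kappa$. If they come from the same edge, then $W_B(p,p')\le r(p)/\vartheta$, which has mean $O(T\kappa)$. Hence

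$$\mathbb E\sum_{p,w}F_p(w)=O\big(t^2T/(\delta^2M)\big)=O(t^2T\eta^2)=o(\eta).$$

So $\sum_{p,w}F_p(w)\le\eta$ with probability $1-o(1)$. This gives the first assertion. The second follows from (5) and (6), with $e(p,v)=K_0(p,v)+\sum_wF_p(w)K_0(w,v)$. □

**Lemma 4** *Assume mixing and the conclusion of Lemma 3. In the combined model, the following hold for $v\in B$.*

*(a) For every set $A$ of candidates, $m_v(A)=\kappa\Phi(A)\pm O(t\eta\kappa)\pm e_v$.*

*(b) For every set $A$ and every non-candidate $u\notin A$, $m_v(A\cup\{u\})-m_v(A)\le\rho_0\kappa+e'(u,v)$.*

*The errors are nonnegative, and $\sum_ve_v$ and $\sum_ve'(u,v)$ are $O(tT)$.*

*Proof* (a) In $B$ alone, reveal the ports one at a time. The conditional mean of the $j$-th port is an odd function of the earlier ones. By Lemma 1(a), its absolute value is at most the sum of $W_B$ from those ports to it. These bounds sum to at most $\eta$, so

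$$p_B(y_P=\tau)=(1\pm O(\eta))\,2^{-t}\quad\text{for every }\tau. \tag{7}$$

Let $g_v(\tau)=\mathbb E_B[y_v\mid y_P=\tau]$. The function $\sum_pW_B(p,v)\tau_p-g_v(\tau)$ is odd, and it is nondecreasing by Lemma 1(a). Its absolute value is therefore largest at $\tau=+$.

Every product of labels has nonnegative expectation in $B$, by Griffiths' first inequality. Together with (7), this gives

$$g_v(+)=\frac{\mathbb E_B\big[y_v\prod_p(1+y_p)\big]}{2^t\,p_B(y_P=+)}\ge(1-O(\eta))\sum_p\mathbb E_B[y_py_v].$$

By Lemma 3, for every $\tau$,

$$g_v(\tau)=\kappa\sum_p\tau_p\pm O(t\eta\kappa)\pm e_v,\qquad e_v=3\sum_pe(p,v).$$

In the combined model given $y_A=+$, the ports have law proportional to $p_B(y_P=\tau)Z_A(\tau)$. By (7), this is within a factor $1\pm O(\eta)$ of their law in the selector alone. Under that law, $\sum_p\tau_p$ has mean $\Phi(A)$, since $x_*=0$. Averaging $g_v$ proves (a).

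(b) The increment equals $(1-m_u(A))\Psi(u,v)$, with $\Psi$ computed given $y_A=+$. It is at most $(2-2p_0)W(u,v)$. We split the paths counted by $W(u,v)$ into two classes.

First consider the paths of length $\ell>T$ whose last $T+1$ edges lie in $B$. By mixing, there are at most $\Delta d^{\ell-T-1}\cdot d^T(1+1/M)/M$ of them. Each uses $O(n^2)$ selector edges, so its weight is at most $d^{-\ell}(1-\delta)^{\ell-O(n^2)}$. Since $\delta n^2=o(1)$, their total weight over all $\ell$ is at most $(1+o(1))(\Delta/d)\kappa$. After multiplication by $2-2p_0$, this is at most $\rho_0\kappa$.

Every other path ends with at most $T$ edges of $B$, starting from a node $w\in P\cup\{u\}$. We have $W(u,w)\le\Delta/d$. Indeed, the weight of a path is at most $\Delta/d$ times the probability that a random non-backtracking walk from $u$ follows it, and these events are disjoint for distinct self-avoiding paths to $w$. Summed over $v$, the second class therefore has weight at most $(t+1)(\Delta/d)\,2T$. □

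*Proof of Theorem 3 for $d\theta=1$* Let $|A|\le b$, and suppose that $A$ is not a solution. Then the set $A_0$ of candidates in $A$ is not a solution either. Apply Lemma 4(a) to $A_0$, and add the remaining nodes one at a time using Lemma 4(b). By (4), for $v\in B$,

$$m_v(A)\le\kappa\big(-\gamma+O(t\eta)\big)+e_v+\sum_{u\in A\setminus A_0}e'(u,v).$$

The first term is negative. Counting each selector node as at most 1, we obtain $\Gamma(A)=O(n^2+btT)\le N^{\varepsilon}$. This includes $A=\emptyset$.

If $A$ is a solution, Lemma 4(a) and (4) give $\Gamma(A)\ge M\kappa\gamma/2-O(tT)$. Since $M\kappa\ge M^{1/2-\alpha}$, (3) yields

$$Q(A)\ge\tfrac12p_1^b\gamma\,M^{1/2-\alpha}-O(n^2T)\ge N^{1/2-\varepsilon}.\qquad\square$$

### 5.2 Above the threshold

Let $d\theta>1$ and $q=\tanh x_*>0$. For $s\in\{\pm1\}$, let $\nu^s$ be the product law on labels with mean $sq$.

We use the gadget of Sly (2010), in the ferromagnetic form analyzed by Galanis et al. (2016) and Carlson et al. (2022, Section 3). Its two phases are balanced, and its terminals are nearly independent given the phase. We need only the following consequence.

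**Lemma 5 (Known gadget)** *There are $c>0$ and a randomized polynomial-time algorithm that, for large $M$, produces the following with probability at least $2/3$: a graph with $\Theta(M)$ nodes, maximum degree $\Delta$ and at least $M^c$ terminals of degree $d$, whose terminals, under coupling $\beta$ and zero field, have a law within a pointwise factor $1\pm M^{-c}$ of $(\nu^++\nu^-)/2$.*

Put $\xi=M^{-c}$, $D=\lfloor M^c/3\rfloor$ and $L=M^{\lceil3/\varepsilon\rceil}$. Designate $D$ left, $D$ right and $D$ spare terminals. The amplifier is a chain of $L$ copies of one gadget. The right terminals of each copy are matched to the left terminals of the next, with coupling $\beta$. The ports are $t$ spare terminals of the first copy. Thus $N=\Theta(ML)$.

To choose $\rho_0$, note that $1/(p_0+(1-p_0)e^{-Y})<e^Y$ for all $Y>0$. By continuity, there are constants $Y>4\Delta x_*/d$ and $\rho_0\in(0,2\Delta/d)$ such that

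$$\frac1{p_0+(1-p_0)e^{-Y}}<e^{2x_*\rho_0}. \tag{8}$$

Use this $\rho_0$ in Lemma 2. Let $R_1$ be a radius for which Lemma 1(b) gives the bound $Y$.

For the analysis, give each copy $j$ an auxiliary sign $s_j$. If its $3D$ designated terminals have labels $\tau$, let $s_j=s$ with probability $\nu^s(\tau)/(\nu^+(\tau)+\nu^-(\tau))$, using independent randomness. In an isolated copy,

$$p(\tau,s)=(1\pm\xi)\,\nu^s(\tau)/2. \tag{9}$$

Let $\Omega^s$ be the event that all the signs equal $s$, and put

$$\Lambda(A)=\log\frac{p(\Omega^+\mid y_A=+)}{p(\Omega^-\mid y_A=+)} .$$

**Lemma 6** *Let $|A|\le b$. Given $y_A=+$, the event $\Omega^+\cup\Omega^-$ has probability $1-e^{-\Omega(D)}$. Moreover, $\Lambda(A)\ge x_*\gamma$ if $A$ is a solution, and $\Lambda(A)<0$ otherwise.*

*Proof* In $B$ alone, remove the matching between copies $j$ and $j+1$. The two halves become independent. By (9) and sign symmetry, the sign and the $D$ exposed terminals on either side have joint law $(1\pm O(\xi))\nu^s/2$. Restoring the matching weights the pair of signs by $(1+\theta q^2s_js_{j+1})^D$, up to a common factor and an error $1\pm O(\xi)$. Hence $p_B(s_j\ne s_{j+1})=e^{-\Omega(D)}$.

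Attaching the selector changes probabilities by a factor at most $e^{2\beta t}$, by Lemma 2(a). Conditioning on $y_A=+$ increases them by a factor at most $p_1^{-b}$. Since $n+\log L=o(D)$, a union bound proves the first assertion.

Suppose next that $A$ consists of candidates. Then $p(\Omega^s,y_A=+)$ is proportional to $p_B(\Omega^s)\,\mathbb E_B[Z_A(y_P)\mid\Omega^s]$. The first factor does not depend on $s$. By (9), the ports have law $(1\pm O(\xi))\nu^s$ in $B$ given $\Omega^s$. Therefore

$$\Lambda(A)=\log\frac{Z(A,x_*)}{Z(A,-x_*)}\pm O(\xi)=2x_*\Phi(A)\pm O(\xi). \tag{10}$$

Now let $A$ be any set with $|A|<b$, and let $u\notin A$ be a non-candidate. By Bayes' rule,

$$\Lambda(A\cup\{u\})-\Lambda(A)=\log\frac{p(y_u=+\mid\Omega^+,y_A=+)}{p(y_u=+\mid\Omega^-,y_A=+)}. \tag{11}$$

Choose a copy $j$ that is disjoint from $A$ and at distance more than $R_1$ from $u$. For either sign,

$$p(s_j=s\mid y_A=+)\ge\tfrac12e^{-2\beta t}p_1^b=e^{-O(n)}.$$

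By the first assertion, replacing $\Omega^s$ by $\{s_j=s\}$ changes each probability in (11) by $o(1)$.

After this replacement, both probabilities are averages of conditional probabilities given $y_A=+$ and the labels beyond distance $R_1$ from $u$. All these conditional probabilities are at least $p_0$, and their log-odds differ by at most $Y$. The ratio of any two is thus at most the left side of (8). Hence (11) is at most $2x_*\rho_0$.

Apply (10) to the candidates in a given set, and add its other nodes one at a time. The lemma follows from (4) and $\xi=o(\gamma)$. □

Call a copy *touched* if it is the first copy or meets $A$. Call it *remote* if it is more than $\lceil\log_2N\rceil+1$ positions from every touched copy. Let $\bar m_v=\mathbb E_B[y_v\mid\Omega^+]$.

**Lemma 7** *If $|A|\le b$ and $v$ lies in a remote copy, then $m_v(A)=\tanh(\Lambda(A)/2)\,\bar m_v\pm O(N^{-2})$. Also $\bar m_v\ge0$ for all $v\in B$, and $\bar m_v\ge q/2$ for every spare terminal.*

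*Proof* Condition on $\Omega^s$ and $y_A=+$. The law of a remote copy is its isolated law given the sign $s$, reweighted by two positive messages. One is a function of its left terminals and the other of its right terminals.

Passing a message through an untouched copy and the next matching applies a positive matrix. By (9), this matrix is entrywise within a factor $1\pm\xi$ of a positive matrix of rank one. Its image therefore has diameter at most $2\log\frac{1+\xi}{1-\xi}\le1$ in Hilbert's projective metric.

A positive matrix whose image has diameter $x$ contracts that metric by the factor $\tanh(x/4)$ (Birkhoff 1957). So, up to scaling, both messages entering a remote copy are within a factor $1\pm O(N^{-2})$ of the corresponding messages in $B$ alone. By sign symmetry,

$$\mathbb E[y_v\mid\Omega^s,y_A=+]=s\,\bar m_v\pm O(N^{-2}).$$

Averaging over $s$ and using Lemma 6 gives the formula.

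The function $p_B(\Omega^+\mid y)$ is increasing in $y$, so FKG gives $\bar m_v\ge\mathbb E_By_v=0$. For a spare terminal, (9) gives $\bar m_v=q\pm O(\xi)$. □

*Proof of Theorem 3 for $d\theta>1$* Only $O(b\log N)$ copies are not remote. If $|A|\le b$ and $A$ is not a solution, Lemmas 6 and 7 give

$$\Gamma(A)=O(n^2+bM\log N)\le M^2\le N^\varepsilon .$$

If $A$ is a solution, a spare terminal in each remote copy has $m_v(A)=\Omega(\gamma)$. By (3),

$$Q(A)\ge\Omega(p_1^b\gamma L)-M^2\ge L/M\ge N^{1-\varepsilon}.\qquad\square$$

### 5.3 From hard instances to strategies

*Proof of Theorem 2* We may assume that $\varepsilon<1/2$, that $b\ge3$, and that the Clique instance is large and has an edge. We first make it regular by a standard padding (see Mathieson and Szeider 2008). If its maximum degree is $k$, take $k$ disjoint copies. For each original node $v$, add $k-\deg(v)$ new nodes, each adjacent to all copies of $v$. The new graph is $k$-regular, and the new nodes lie in no triangle. Its complement $H$ is regular, and has a solution exactly when the original graph has a $b$-clique.

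Apply Theorem 3 with $\varepsilon/3$. Suppose that the construction succeeds and that a solution exists. The assumed guarantee and (3) give

$$N^{2\varepsilon/3}\le Q(\pi)\le N^{\varepsilon/3}+N\cdot\Pr(\text{the set queried by $\pi$ is a solution}).$$

The last probability is thus at least $1/N$.

Draw the random bits of $\pi$, and run it on all $2^b$ sequences of answers. With probability at least $1/N$, one of the runs queries a solution. Repeat $O(N)$ times, and accept exactly when some queried set is a solution. This algorithm has one-sided error and runs in time $g(b)(2^bn)^{O(1)}$. □

The hard instances use at most three distinct couplings and two distinct nonzero fields. They are therefore PLP-FGMs with a constant number of features.

## 6 Related work

**Active learning for networked data** Krause and Guestrin (2009) prove that optimizing value of information is $\mathrm{NP}^{\mathrm{PP}}$-hard even on polytrees. Bilgic and Getoor (2009) study label acquisition for collective classification, and Jun and Nowak (2016) develop approximations to expected error minimization on graphs. The hardness theorem of Krause and Guestrin allows general probability tables and rewards. Ours fixes the 0–1 loss, allows only attractive pairwise factors of bounded strength and degree, and finds the exponent at every coupling bound. We know of no earlier result of this kind.

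Other formulations admit good approximations. These include variance criteria for Gaussian fields (Ma et al. 2013) and, with extra queries, the cut-based objective studied by Cohen-Addad et al. (2025).

**Influence maximization** The closest threshold theorem is due to Chen and Mossel (2024). In their problem the algorithm chooses both the nodes and their values, and maximizes a linear function of the posterior means. They rule out additive approximation schemes above the same threshold, using the hardness of inference with repulsive couplings. Here the answers are random, all couplings are attractive, the gap is polynomial, and the critical point is included.

Bresler et al. (2019) prove submodularity of influence in attractive models with nonnegative fields. The idea of placing many nodes behind a threshold that is hard to reach appears in Kempe et al. (2003).

**Ising models** Phase gadgets for reductions at the threshold are due to Sly (2010). Carlson et al. (2022) use them for the attractive model at fixed magnetization. At the critical point, Chen et al. (2025) show that total influence can have order $\sqrt N$. Bencs et al. (2026) bound it through non-backtracking walks, and Pei (2026) proves the sharp upper bound used in Theorem 1. Our reduction needs more than large total influence: Lemmas 3 and 4 show that the response is nearly uniform across nodes and nearly linear in the ports.

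## 7 Conclusion

For known attractive binary models of bounded degree, the best polynomial-time approximation exponent of active relationship mining is $0$ below the uniqueness threshold, $1/2$ at it and $1$ above it, provided that Clique has no randomized fixed-parameter algorithm. Maximum Uncertainty attains all three.

These are worst-case statements about the improvement in accuracy under a strict budget. They do not conflict with the experimental advantage of IMS and BMS. The hard instances are finely calibrated, and our proof does not exclude strategies that use more than $b$ queries. Two questions remain open here: how much extra budget restores a constant ratio, and whether the same exponents follow from $\mathrm P\ne\mathrm{NP}$ alone.
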